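# A Memory-One Folk Theorem for Large Iterated Public Goods Games with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Hao, Rong and Zhou extended zero-determinant strategies to the iterated public goods game and found that one player's control fades as the group grows. Their strategies recall only the last round. This paper asks what such memory-one strategies can sustain when the whole group uses them and players make mistakes. We fix a multiplication factor $r>1$ and an error rate $0<\varepsilon<1/2$, and let the group size $N$ grow. Everyone sees who contributed, and strategies may tell co-players apart. With $\delta$ the discount factor, we prove two results: (i) if $(1-\delta)\ln N\to0$, in particular without discounting, strict equilibria in pure memory-one strategies approach every feasible and individually rational payoff vector; (ii) if $(1-\delta)\ln N$ tends to any limit other than an explicit critical value, these equilibria reach the same limiting cooperation rate as the best Nash equilibria with unlimited memory. We compute that rate, which jumps to zero at the critical value. The proof lets the group store a compressed record of its history in its own noisy actions.

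## I. Introduction

Repeated interaction is a standard explanation for cooperation among selfish individuals, but it is widely thought to work poorly in large groups [1]. Much of its theory concerns memory-one strategies, which react only to the last round. Press and Dyson [2] showed that in the Prisoner's Dilemma a longer memory gives no advantage against such a strategy. They also discovered the zero-determinant (ZD) strategies, which enforce linear relations between payoffs. Pan, Hao, Rong and Zhou [3] and Hilbe et al. [4] carried ZD strategies over to the $N$-player iterated public goods game (IPGG). Pan et al. took memory one to be without loss of generality, and asked what survives under noise and over short horizons.

For the enforcement of one payoff relation without noise, the role of memory was settled by Dimou and McAvoy [5]. For equilibria, the argument of Press and Dyson says only that a best reply to memory-one opponents needs no more memory. It leaves a basic question: can a large group of error-prone players who recall one round sustain as much cooperation as a group that recalls everything?

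Earlier work suggests that it cannot. The all-or-none strategy [4,6] relies on unanimous rounds, which are exponentially rare at a fixed error rate. The error-correcting strategies of Murase and Baek [7] recall $2N-1$ rounds and assume vanishing errors. Stewart and Plotkin [8] found that cooperation is favored by small groups and long memories. Folk theorems with one-round recall use rich action sets and perfect monitoring [9], while those with noisy monitoring allow long recall [10,11]. The closest result is due to Sugaya and Wolitzky [12]. For many players whose noisy actions are individually monitored, they prove a folk theorem when $(1-\delta)\ln N\to0$, with no restriction on memory.

We show that the answer is nevertheless yes as $N\to\infty$, provided that individual actions are public and strategies may use the players' identities. When $(1-\delta)\ln N\to0$, one round of memory gives the whole folk theorem (Theorem 1). When $(1-\delta)\ln N$ tends to a limit other than a critical value $\kappa_c$, one round of memory gives the highest cooperation rate that any equilibrium can have (Theorem 2). Thus the largest cooperating group has size $\exp[(\kappa_c+o(1))/(1-\delta)]$ as $\delta\to1$, whatever the memory. These are large-group effects: for fixed $N$, memory-one equilibria stay bounded away from full cooperation (Appendix B).

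Several ingredients are borrowed. Promised future values come from Abreu, Pearce and Stacchetti [13], and our debts resemble chip strategies [14]. Encoding history in current actions is the idea of Barlo, Carmona and Sabourian [9], and Ref. [8] uses fictitious "shadow players" for a similar purpose. The fact that few players can influence one aggregate is from Refs. [15,16]. The difficulty here is that the record must be kept by real players with two noisy actions. It must discipline all $N$ of them and still fit into $o(N)$ bits.

## II. Memory-One Strategies in Games with Errors

Fix $r>1$ and $0<\varepsilon<1/2$, put $\sigma=1-2\varepsilon$, and let $N>r$. In each round player $i$ forms an intention $a_i\in\{0,1\}$, where $1$ means to contribute. His action $y_i$ differs from $a_i$ with probability $\varepsilon$, independently across players and rounds. Everyone observes the outcome $y=(y_1,\dots,y_N)$. A general strategy may be randomized and may depend on all past outcomes and on the player's own past intentions. A *memory-one* strategy depends only on the last outcome, as in Eq. (1) of Ref. [3].

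A bar denotes the average over players. Player $i$ earns $r\bar y+1-y_i$, whose mean is $1+(r-1)\varepsilon+\sigma(r\bar a-a_i)$. We may therefore work with the stage payoff and the *cooperation rate*

$$u_i=r\bar a-a_i,\qquad W_i=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E\,a_{i,t}. \tag{1}$$

For $\delta=1$ we average over $T$ rounds and let $T\to\infty$. The overall payoff of player $i$ is $r\bar W-W_i$. Permanent defection secures $u_i\ge0$, so the rate vector of every Nash equilibrium lies in

$$\mathcal P_N=\{x\in[0,1]^N:\ x_i\le r\bar x\text{ for all }i\}. \tag{2}$$

This set parametrizes the feasible and individually rational payoffs. We call a pure equilibrium *strict* if any deviation, of any memory, costs at least a positive constant times the discounted frequency of rounds in which the prescribed intention is changed.

Our strategies have the following form. There is a finite set $\mathcal Z$ of *situations*, each with a profile of intentions $a(z)$. Play starts at a situation $z_0$, and the next situation $z'$ is a function of the outcome $y$ alone. Such strategies are pure and memory-one. Let $P$ be the transition matrix on $\mathcal Z$ when everyone complies. Suppose that functions $F_i$ on $\mathcal Z$, targets $x_i$ and positive numbers $\mu_0,\rho,q_0$ satisfy three conditions.

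**(C1)** For all $i$ and $z$,

$$|a_i(z)-x_i+\delta PF_i(z)-F_i(z)|\le\mu_0. \tag{3}$$

**(C2)** Put $h_i=r\bar F-F_i$. If player $i$ alone changes his intention at any $z$, then $u_i+\delta\,\mathbb E\,h_i(z')$ falls by at least $\rho$.

**(C3)** Any two rows of $P$ have total variation distance at most $1-q_0$.

Equation (3) is an approximate, group-level form of the telescoping identity behind ZD strategies [2,17]. Summing it over time gives $|W_i-x_i|\le\mu_0+(1-\delta)|F_i(z_0)|$.

Moreover, *the profile is a strict equilibrium whenever $\rho>2(r+1)\mu_0/q_0$.* To see this, let $E=u_i+\delta Ph_i-h_i-(r\bar x-x_i)$, so that $|E|\le(r+1)\mu_0$. By (C3), $P$ contracts the oscillation of a function by the factor $1-q_0$. Hence

$$k=\sum_{t\ge0}\delta^t\,[P^tE-(P^tE)(z_0)]$$

converges and has oscillation at most $2(r+1)\mu_0/q_0$. Also, $k-\delta Pk-E$ is constant. With $\hat h=h_i+k$, the quantity $u_i+\delta\,\mathbb E\,\hat h(z')-\hat h(z)$ therefore equals one constant whenever $i$ complies. It is smaller by at least $\rho-2(r+1)\mu_0/q_0$ whenever he does not. Summing over time proves the claim, from any starting situation and also for $\delta=1$.

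We shall also need an unbiased score for defection and its cumulant function:

$$\xi(y_i)=\frac{1-y_i-\varepsilon}{\sigma},\qquad \Lambda(t)=\ln\mathbb E_1e^{t\xi}=\ln(1-\varepsilon+\varepsilon e^{t/\sigma})-\frac{\varepsilon t}{\sigma}. \tag{4}$$

Here $\mathbb E_1$ refers to a player who intends to contribute, and in general $\mathbb E\,\xi(y_i)=1-a_i$. The ratio $\Lambda(t)/t$ is smooth with positive derivative on $[0,\infty)$, and it rises from $0$ to $(1-\varepsilon)/\sigma>1$. So

$$\Lambda(\theta)/\theta=1-w \tag{5}$$

defines a smooth, strictly decreasing function $\theta(w)$ on $[0,1]$, with $\theta(1)=0$.

## III. Iterated Public Goods Games in Large Groups

Fix numbers $0<m\le x_+<b\le1-m$ and $0<\gamma_0<\int_{x_+}^b\theta(w)\,dw$. Consider any $\delta$, and any target vector $x$ with at most $\ln N$ distinct entries, such that

$$1-\frac{\gamma_0}{\ln N}\le\delta\le1,\qquad m\le x_i\le x_+,\qquad r\bar x\ge b+m. \tag{6}$$

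In Secs. III A–C we construct, for all large $N$, a strict memory-one equilibrium with $W_i=x_i+O(1/\ln N)$. All estimates are uniform in $\delta$, in $x$ and in the state of play. Section III D gives the matching bound for unlimited memory.

### A. Debt Strategies

Each player carries a debt, which is the discounted number of contributions expected from him beyond his target. Shirking raises this debt by slightly more than it saves. Two obstacles arise. First, $N$ separate debts are too many to store, so most players share one debt with a team. Second, a run of errors can take a debt close to the most that a player can be made to repay. His further errors are then also charged to a collective account. That account is paid off by *strikes*, rounds in which almost nobody intends to contribute.

**Constants.** Put $\vartheta(w)=(1-\eta_1)\theta(\min\{w,b\})$ for $w\ge0$. Choose $\eta_1>0$ and $\gamma_1$ so that $\gamma_0<\gamma_1<\int_{x_+}^b\vartheta$. Since $0<\vartheta<\theta$ on $[0,b]$, compactness gives $\beta\in(1,2)$ with

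$$\max_{0\le w\le b}\,[\Lambda(\beta\vartheta(w))-(1-w)\vartheta(w)]<0. \tag{7}$$

Define the constants

$$A=e^{2\theta(0)/\sigma},\quad K=\frac1{1-e^{-m\vartheta(b)/2}},\quad \nu=\frac m{4KA},\quad \alpha=\frac{\nu\sigma^2}2,$$

and the scales

$$L=\frac{\ln N}{\gamma_1},\quad g=\lfloor L^{1/2}\rfloor,\quad H=L^{3/4},\quad \mu=L^{-4}.$$

Let $R$ and $Q$ be the least powers of two with $R\ge L^{1/4}$ and $Q\ge L^2$. Put $q=1/Q$ and $\hat\delta=\delta(1-q)^2$. Because $\gamma_0<\gamma_1$, we have $0\le1/\hat\delta-1\le1/L$ for large $N$.

Divide the players with equal targets into *teams* of size $g$, allowing one smaller team per target value. The number $n$ of teams satisfies $N/g\le n\le N/g+\ln N$. Divide the teams as evenly as possible into $R$ *shifts*.

**States.** A state $s$ consists of debts $f_i$, a collective account $C$, and a label *pooled* or *split* for each team. The numbers $f_i$ and $C$ are integer multiples of $\mu$. Player $i$ is *heavy* if $f_i>H$ and *light* otherwise. Write

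$$e_i=f_i+x_iC,\qquad d_i=f_i+r\bar xC,\qquad w_i=x_i+d_i/L.$$

We measure the risk from heavy players by

$$G=\sum_{i\text{ heavy}}\Phi_i(d_i),\qquad \Phi_i(d)=\exp\Big(L\int_b^{x_i+d/L}\vartheta\Big). \tag{8}$$

For a pooled team $T$, whose members will have a common value $e_T$ of $e_i$, we measure the risk by

$$\zeta_T=\sum_{\pm}\exp\Big[\frac\alpha g\Big(\pm e_T+\nu C-\frac H2\Big)\Big]. \tag{9}$$

Let $Z$ be the number of split teams plus the sum of $\zeta_T$ over pooled teams. A state is *admissible* if:

- **(S1)** in each pooled team the debts are equal and $\zeta_T\le1$;
- **(S2)** $e_i-\nu C\ge-H$ for all $i$;
- **(S3)** $KG\le C\le K(A+2)$;
- **(S4)** $Z\le n/L$.

The state $s_0$, with all teams pooled and $f_i=C=0$, is admissible. In an admissible state, pooled players have $|e_i|\le H/2$ and are light. Light players have $|f_i|\le2H$. Heavy players have $\Phi_i(d_i)\le A+2$, and hence $w_i\le b+O(1/L)$. In particular, $|f_i|\le L$ for everyone.

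**Intentions.** Let $\chi=1$ if $C>K$, in which case the round is a strike, and let $\chi=0$ otherwise. A situation $z$ consists of an admissible state $s$, a shift $j$ and a bit $o$. For now, suppose that $j$ and $o$ are drawn uniformly by a public lottery in each round. The lotteries will be removed in Sec. III C.

The members of the pooled teams in shift $j$ are the *clerks*. For each pair $(s,j)$ we shall fix a codeword with one bit per clerk. Each clerk intends his bit plus $o$, modulo 2. Every other player intends

$$a_i=(1-\chi)\,\mathbf 1[e_i>0]. \tag{10}$$

Let $p_i(s)$ be the average of $a_i(z)$ over $j$ and $o$. A clerk's intention is uniform because of $o$. Thus $p_i$ is constant on each pooled team and within $1/R$ of Eq. (10). For split players it equals Eq. (10).

**Updating.** The *unit* of player $i$ is his team if it is pooled, and himself otherwise. Let $S_i$ be the sum of $\xi(y_k)$ over the members $k$ of his unit with $a_k(z)=1$. Put $c_i=r\bar x$ for heavy players and $c_i=x_i$ for light players. The provisional new accounts are

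$$\tilde f_i=\frac{f_i+x_i-p_i}{\hat\delta}+\beta S_i-c_iM,\qquad \tilde C=C-\chi+2\mu+M. \tag{11}$$

For a heavy player, $\tilde d_i=\tilde f_i+r\bar x\tilde C$ does not involve $M$. We may therefore define

$$\tilde G=\sum_{i\text{ heavy in }s}\Phi_i(\tilde d_i),\qquad M=K(\tilde G-\mathbb E\,\tilde G), \tag{12}$$

where the expectation assumes compliance. The next state is formed in four steps.

1. Round every $\tilde f_i$ and $\tilde C$ down to a multiple of $\mu$.
2. Split each pooled team whose $\zeta_T$ now exceeds $1$.
3. List the teams, beginning with those that were split in $s$. Draw a uniform residue modulo $Q$. The teams in those positions receive an *amnesty*: they become pooled, with zero debts.
4. With probability $q$, replace the state by $s_0$. Do so also if (S4) fails, an event we call *overflow*.

### B. Stability of the Accounts

We show that the next state is admissible after every outcome, and that overflow is unlikely from every situation. Condition (S1) is preserved because Eq. (11) treats the members of a pooled team alike. An amnestied team satisfies (S2) and has $\zeta_T\le3e^{-\alpha H/(2g)}\le\mu$, once $C$ is known to stay bounded. The other conditions are checked in three cases.

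***Case 1: heavy players and (S3).*** A heavy player is split and has $e_i>0$. So $p_i=1-\chi$ and $S_i=(1-\chi)\xi(y_i)$. Using $1/\hat\delta-1\le1/L$ and $f_i\le d_i$, Eq. (11) gives

$$\tilde d_i-d_i\le\begin{cases}w_i-1+\beta\xi(y_i)+o(1),&\chi=0,\\ w_i-r\bar x+o(1)\le-m+o(1),&\chi=1.\end{cases} \tag{13}$$

The function $\Phi_i$ is increasing, and a bounded change $\Delta$ in $d_i$ changes $\ln\Phi_i$ by $\vartheta(w_i)\Delta+o(1)$.

If $\chi=0$, Eqs. (7) and (13) give $\mathbb E\,\tilde G\le G\le C/K\le1$. Also $\tilde d_i-d_i\le2/\sigma$, so $\tilde G\le A$ after every outcome. Hence $|M|\le KA$ and

$$K\tilde G+2\mu\le\tilde C\le K(A+2). \tag{14}$$

If $\chi=1$, then $\tilde G$ is deterministic and $M=0$. Equation (13) and the choice of $K$ give $\tilde G\le(1-1/K)G$. Since $C>K$, we get $C-1\ge(1-1/K)C\ge K\tilde G$, and Eq. (14) holds again.

A player who has just become heavy has a new value $d_i\le H+O(g)\le2H$. All such players together add to $G$ at most

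$$N\exp\Big(-L\int_{x_++2H/L}^b\vartheta\Big)=N^{-\Omega(1)}\le\mu/K.$$

This is the step that needs $L$ to be as large as $(\ln N)/\gamma_1$. Rounding down and amnesties cannot increase $G$, and rounding lowers $C$ by at most $\mu$. So Eq. (14) implies (S3).

***Case 2: light players and (S2).*** For a light player, $M$ cancels from $\tilde f_i+x_i\tilde C$. After rounding, the new values are

$$e_i'=e_i+(1-\chi)(x_i-\mathbf 1[e_i>0])+\beta S_i+o(1),\qquad C'=C-\chi+M+o(1). \tag{15}$$

Any player with $e_i\ge-H/2$, heavy or light, retains (S2), since his accounts move by $O(g)=o(H)$. A player with $e_i<-H/2$ is split and intends to defect, so $S_i=0$. His value $e_i-\nu C$ then rises by at least $m-\nu KA-o(1)>0$ if $\chi=0$, and by $\nu-o(1)>0$ if $\chi=1$.

***Case 3: teams and (S4).*** Fix a situation and assume compliance. By Eq. (15), the quantity $\pm e_T+\nu C$ of a pooled team rises by at most $\Delta_\pm\pm\beta S_T$. Here $\Delta_\pm=-3\nu/4$ if $\pm e_T>0$, and $\Delta_\pm=2$ otherwise. Indeed, when $\pm e_T>0$, the change apart from the score is at most $-m+m/4+o(1)$ if $\chi=0$, and $-\nu+o(1)$ if $\chi=1$.

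Insert these bounds in Eq. (9) to get an upper bound $\hat\zeta_T$ on the new risk. The $\hat\zeta_T$ are independent, nonnegative and $O(1)$. The score $S_T$ is a sum of at most $g$ independent centered terms, each with range $1/\sigma$. Hoeffding's lemma [18] therefore gives

$$\mathbb E\,e^{\pm\alpha\beta S_T/g}\le e^{\alpha^2/(2\sigma^2g)}=e^{\alpha\nu/(4g)}.$$

A term of Eq. (9) with $\pm e_T>0$ thus shrinks in mean by the factor $e^{-\alpha\nu/(2g)}\le1-q$. Any other term has new mean at most $2e^{-\alpha H/(2g)}$. Hence $\mathbb E\,\hat\zeta_T\le(1-q)\zeta_T+\mu$.

If $n_1$ teams are split in $s$, at least $qn_1-1$ of them receive an amnesty. A newly split team contributes $1\le\hat\zeta_T$ to $Z$. The new value of $Z$ is therefore at most

$$(1-q)n_1+1+n\mu+\sum_{T\text{ pooled}}\hat\zeta_T.$$

The mean of this bound is at most $(1-q)n/L+1+2n\mu\le n/L-n/(4L^3)$. By Hoeffding's inequality, overflow has probability $\exp[-\Omega(n/L^6)]$. One changed intention multiplies the probability of any event by at most $(1-\varepsilon)/\varepsilon$. So overflow has probability below $1/N$ even if one player deviates.

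### C. Memory-One Implementation

**The code.** An admissible state is determined by $n$ labels and at most $n+gn/L+1$ numbers, each taking $O(L^5)$ values. Therefore

$$\ln|\mathcal Z|=O(NL^{-1/2}\ln L).$$

In every situation the number of clerks is at least $g(n/R-1-n/L-\ln N)\ge D$, where $D=N/(2R)$. Note that $\ln|\mathcal Z|=o(D)$.

Following Shannon's random coding argument, choose all codewords independently and uniformly. Take two situations with different pairs $(s,j)$. The clerks' intentions in the first are uniform and independent of the second profile. So the profiles differ in fewer than $D/4$ places with probability at most $e^{-D/8}$. Two situations that differ only in $o$ give opposite intentions to every clerk. Likewise, a given profile has fewer than $D/4$ zeros with probability at most $e^{-D/8}$.

By a union bound, we can fix codewords such that the profiles $a(z)$ are pairwise at Hamming distance at least $D/4$, and each has at least $D/4$ zeros.

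**The strategy.** The lotteries needed to pass from one situation to the next use $\ell=O(\ln L)$ fair bits. For each $z$, fix $\ell$ disjoint sets of $\lfloor\sqrt N\rfloor$ players with $a_i(z)=0$. After seeing the outcome $y$, every player does the following.

1. Find the situation $z$ whose profile is nearest to $y$, with a fixed rule for ties.
2. Use the parities of $y$ on the $\ell$ sets of $z$ as the lottery bits.
3. Compute the next situation $z'$ by Sec. III A, and intend his entry of $a(z')$.

Play starts from any situation $z_0$ with state $s_0$. Since $z'$ depends on $y$ alone, this is a pure memory-one profile.

Suppose the true situation is $z$ and at most one player deviates. Under compliance, a profile at distance $t$ from $a(z)$ is at least as close to $y$ with probability at most $[2\sqrt{\varepsilon(1-\varepsilon)}]^t$. Decoding thus fails with probability at most

$$\frac{1-\varepsilon}{\varepsilon}\,|\mathcal Z|\,\big[2\sqrt{\varepsilon(1-\varepsilon)}\big]^{D/4}=e^{-\Omega(D)}.$$

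The parities belonging to the true $z$ are independent of each other and of all scores, and each has bias at most $\sigma^{\lfloor\sqrt N\rfloor}$. So the law of $z'$ is within $1/N$, in total variation, of its law with perfect decoding and fair lotteries.

**The equilibrium conditions.** The restart in step 4 of the update now gives (C3) with $q_0=q/2$. Define

$$F_i(z)=f_i+a_i(z)-p_i(s).$$

Its average over $j$ and $o$ is $f_i$, and $|F_i|\le L+1$. With fair lotteries, a debt escapes both amnesty and restart with probability $(1-q)^2$, independently of the scores. Allowing for rounding, overflow and the error $1/N$, we obtain

$$\delta\,\mathbb E\,F_i(z')=\hat\delta\,\mathbb E\,\tilde f_i+O(\mu), \tag{16}$$

with or without one deviation. Under compliance, $S_i$ and $M$ have mean zero. The right side is then $F_i(z)-a_i(z)+x_i+O(\mu)$, which is (C1) with $\mu_0=O(\mu)$.

For (C2), first let a player $k$ with $a_k(z)=0$ deviate. He loses $1-r/N$ at once, and his action does not enter Eq. (11).

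Next let a player $k$ with $a_k(z)=1$ deviate. He gains $1-r/N$ at once. The mean score of each member of his unit rises by $1$. The mean of $M$ rises by some $J\ge0$, because $\tilde G$ is nondecreasing in $\xi(y_k)$. By Eq. (16), his continuation value $\delta\,\mathbb E\,h_k(z')$ changes by at most

$$\hat\delta\,[-\beta+r\beta g/N+(c_k-r\bar c)J]+O(\mu).$$

Since $x_i\le c_i\le r\bar x$ for all $i$, we have $c_k\le r\bar x\le r\bar c$. His net loss is therefore at least $\beta-1-o(1)$.

So (C2) holds with $\rho=(\beta-1)/2$, while $\mu_0/q_0=O(L^{-2})$. By Sec. II, the profile is a strict equilibrium. Since $|F_i(z_0)|\le1$, its rates are $W_i=x_i+O(1/\ln N)$.

**Arbitrary targets.** Let $0<\eta\le1$ and $m=\eta\min\{1,r-1\}/10$. Given a point of $\mathcal P_N$, replace each entry $t$ by $(1-\eta)t+\eta/2$ and round up to a multiple of $m$. This moves each entry by at most $0.6\eta$. The resulting vector $x$ has at most $1/m$ distinct entries and satisfies

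$$m\le x_i\le1-4m,\qquad r\bar x\ge x_i+4m.$$

The construction applies with $x_+=\max_ix_i$, $b=x_++m$ and $\gamma_0=m\,\theta(1-m)/2$. Only finitely many values of $x_+$ occur, so one lower bound on $N$ serves for all targets. In summary, we have proved the following.

**Theorem 1.** *Fix $r>1$, $0<\varepsilon<1/2$ and $\eta>0$. There are $\gamma_0>0$ and $N_0$ with this property. If $N\ge N_0$ and $1-\gamma_0/\ln N\le\delta\le1$, then every point of $\mathcal P_N$ is within $\eta$, in every coordinate, of the rate vector of a strict equilibrium in pure memory-one strategies.*

In this range, the payoffs of any Nash equilibrium, of any memory, can therefore be approximated for all players at once with one round of memory. Intended cooperation can exceed $1-\eta$, although about $\varepsilon N$ mistakes occur in every round.

### D. Upper Bound for Arbitrary Memory

We now show that the construction uses no more patience than any strategies would need. Define

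$$\kappa(x)=\int_x^{\min\{1,rx\}}\theta(w)\,dw,\qquad 0\le x\le1. \tag{17}$$

Appendix A shows that $\kappa$ rises strictly from $0$ to a maximum $\kappa_c$ at a point $x_c\in(0,1/r)$, and then falls strictly to $0$. For $0\le\gamma\le\kappa_c$, let $x^*(\gamma)$ be the largest root of $\kappa(x)=\gamma$.

Let $0<\delta<1$, put $\lambda=1-\delta$, and take any Nash equilibrium. Given the public history of outcomes, the players' past intentions are independent, since their joint probability has one factor per player. Replace each strategy by the player's conditional probability of intending to contribute, given the public history. This preserves the law of the outcomes, also under any deviation, so it gives an equilibrium with the same rates (cf. Ref. [19]). Every public history $h$ has positive probability, so play after $h$ is again an equilibrium.

Let $W_i(h)$ be the cooperation rate after $h$. Put $x^\circ=\sup_h\bar W(h)$ and $b^\circ=\min\{1,rx^\circ\}$. By Eq. (2), $W_i(h)\le b^\circ$ always.

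Fix $h$. Let $p_i$ now be the probability that $i$ intends to contribute, and let primes denote values one round later. For a function $V$ of histories, write $D_iV=\mathbb E[V'\mid y_i=0]-\mathbb E[V'\mid y_i=1]$. We have $W_i=\lambda p_i+\delta\,\mathbb E\,W_i'$. If $p_i>0$, contributing must be optimal, which means

$$\delta\sigma\,(D_iW_i-rD_i\bar W)\ge\lambda(1-r/N). \tag{18}$$

Fix $\tau\in(0,1)$ and let $N\ge2r/\tau$. Call $i$ *pivotal* if $r|D_i\bar W|>\tau\lambda/2$. The actions are independent given $h$, each with variance at least $\varepsilon(1-\varepsilon)$. Bessel's inequality gives $\varepsilon(1-\varepsilon)\sum_i(D_i\bar W)^2\le\operatorname{Var}\bar W'\le1/4$. So the number of pivotal players is at most

$$B=\frac{r^2}{\varepsilon(1-\varepsilon)\tau^2\lambda^2}.$$

Take a non-pivotal player with $p_i>0$. Equation (18) gives $\sigma D_iW_i\ge\lambda(1-\tau)/\delta$, and

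$$\mathbb E[W_i'\mid y_i]=\frac{W_i-\lambda p_i}{\delta}+\sigma D_iW_i\cdot(\xi(y_i)-1+p_i).$$

Let $\Phi$ be increasing and convex on the real line. The mean of $\Phi(W_i')$ does not increase when we condition on $y_i$, nor when we reduce the coefficient of the centered term to $\lambda(1-\tau)/\delta$. The argument of $\Phi$ is then at least $[W_i+\lambda(\xi-1-\tau/\sigma)]/\delta$. Finally, $\xi$ is stochastically smallest when $p_i=1$. Hence $\mathbb E\,\Phi(W_i')$ is at least the left side of the following inequality, taken at $w=W_i$:

$$\mathbb E_1\,\Phi\Big(\frac{w+\lambda(\xi-1-\tau/\sigma)}{\delta}\Big)\ge(1+\lambda)\Phi(w)\qquad(0\le w\le1). \tag{19}$$

Suppose that $\Phi(0)=0$ and that Eq. (19) holds. A player with $p_i=0$ also has $\mathbb E\,\Phi(W_i')\ge\Phi(W_i/\delta)\ge(1+\lambda)\Phi(W_i)$. For pivotal players we use only $\Phi(W_i')\ge0$. Thus $U(h)=\sum_i\Phi(W_i(h))$ satisfies

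$$\mathbb E\,U'\ge(1+\lambda)\,[U-B\Phi(b^\circ)].$$

Taking the supremum over $h$ gives $\sup U\le2B\Phi(b^\circ)/\lambda$. Jensen's inequality gives $\sup U\ge N\Phi(x^\circ)$. Therefore

$$N\Phi(x^\circ)\le2B\,\Phi(b^\circ)/\lambda. \tag{20}$$

Now let $N\to\infty$ with $\lambda\ln N\to\gamma$. For $\gamma=0$ there is nothing to prove, since $x^*(0)=1$.

***Case 1: $0<\gamma<\infty$.*** Here $\lambda\to0$. Fix $\eta>0$ and let $\theta^+=\theta+\eta$, extended by constants outside $[0,1]$. Take

$$\Phi(w)=\exp\Big(\frac1\lambda\int_0^w\theta^+\Big)-1.$$

This is convex for small $\lambda$, because $\theta^+$ is Lipschitz and at least $\eta$. The argument of $\Phi$ in Eq. (19) is $w+\lambda(w+\xi-1-\tau/\sigma)+O(\lambda^2)$. So the mean of $\Phi+1$ there equals $\Phi(w)+1$ times

$$\exp\big[\Lambda(\theta^+(w))-(1-w)\theta^+(w)-\tau\theta^+(w)/\sigma+O(\lambda)\big].$$

By Eq. (5), the first two terms together have a positive minimum on $[0,1]$. Hence Eq. (19) holds for a small fixed $\tau$ and all small $\lambda$.

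Suppose $x^\circ\to x>0$ along a subsequence. Taking logarithms in Eq. (20) and multiplying by $\lambda$ gives $\gamma\le\kappa(x)+\eta$. Since $\eta$ is arbitrary, $\gamma\le\kappa_c$ and $x\le x^*(\gamma)$.

***Case 2: $\gamma=\infty$.*** Take $\tau=\varepsilon/2$ and $\Phi(w)=e^{\Theta w/\lambda}-1$, with $\Theta=(2\sigma/\varepsilon)\ln(2/\varepsilon)$. With probability $\varepsilon$, the argument in Eq. (19) is at least $w+\lambda\varepsilon/(2\sigma)$. The mean of $\Phi+1$ is thus at least $2(\Phi(w)+1)$, and Eq. (19) holds for every $\lambda$. Since $1/\lambda=o(\ln N)$, Eq. (20) gives $x^\circ\le2Be^{\Theta/\lambda}/(\Theta N)\to0$.

Conversely, suppose $\gamma<\kappa_c$ and $x_c<x<x^*(\gamma)$. Then $\kappa(x)>\gamma$, so we can choose $b<\min\{1,rx\}$ and $\gamma_0$ with $\gamma<\gamma_0<\int_x^b\theta$. Equation (6) holds for large $N$ with all targets equal to $x$ and $m$ small. The construction gives a memory-one equilibrium with $\bar W\to x$. If $\gamma>\kappa_c$, permanent defection is a strict memory-one equilibrium that attains the bound $0$. This proves our second result.

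**Theorem 2.** *Fix $r>1$ and $0<\varepsilon<1/2$. Let $N\to\infty$, with $\delta=\delta_N\in(0,1)$ and $(1-\delta)\ln N\to\gamma\in[0,\infty]$, where $\gamma\ne\kappa_c$. Then the supremum of $\bar W$ over all Nash equilibria and its supremum over strict pure memory-one equilibria have the same limit. This limit is $x^*(\gamma)$ if $\gamma<\kappa_c$, and $0$ if $\gamma>\kappa_c$.*

Cooperation thus declines continuously from $1$ to $x_c$ as $\gamma$ grows, and then vanishes abruptly. Fix a level $0<x\le x_c$, and let $N_{\max}$ be the largest group with an equilibrium in which $\bar W\ge x$. Applying Theorem 2 along subsequences gives, with or without the restriction to memory one,

$$(1-\delta)\ln N_{\max}\to\kappa_c\qquad(\delta\to1). \tag{21}$$

For small error rates, $\kappa_c\sim\ln r\cdot\ln(1/\varepsilon)$ (Appendix A). This has a simple reading. A run of about $\ln r/(1-\delta)$ errors pushes a player's debt past the point where he would rather quit. Cooperation fails once the group is large enough for such runs to be common.

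## IV. Conclusion and Discussions

Pan et al. [3] showed that a large group weakens the control of one player over the rest. We have shown that a large group can still control each of its members, at any fixed error rate below $1/2$ and with one round of memory. For patient players this yields all feasible and individually rational payoffs in the limit. For less patient players, away from the critical value, it yields the highest cooperation rate that unlimited memory could achieve. The size of the group is what makes this possible, since a vanishing fraction of its actions can hold the necessary record.

The results have clear limits. They are asymptotic, and the group sizes required by our estimates are very large. The strategies recall little, but they rely on an elaborate shared convention. They also use the identities of the contributors, so the construction does not apply to the $2N$-parameter strategies of Ref. [3], which only count them. We prove that the equilibria exist, not that evolution or learning finds them.

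Several questions remain. For $0<\gamma<\kappa_c$ we have matched the best total payoff, and it would be good to know whether memory one reproduces every equilibrium payoff vector there too. The behavior at $\gamma=\kappa_c$ is not determined here. Finally, the coding step makes no use of linear payoffs, while the debt accounts do. Suitable accounts for the snowdrift, stag-hunt and collective-risk games would extend the method to those dilemmas.

## Appendix A: The Critical Value

Clearly $\kappa(0)=\kappa(1)=0$, and $\kappa$ decreases strictly on $[1/r,1]$. Put $\varphi(w)=w\theta(w)$. By Eq. (5), $\varphi(w)$ equals $t-\Lambda(t)$ at $t=\theta(w)$. This function of $t$ is strictly concave and vanishes at $0$ and $\theta(0)$. So $\varphi$ rises strictly up to some point $w_0$ and then falls strictly to $\varphi(1)=0$.

For $0<x<1/r$ we have $x\kappa'(x)=\varphi(rx)-\varphi(x)$. This is positive when $rx\le w_0$, negative when $x\ge w_0$, and strictly decreasing in between. It is also negative at $x=1/r$. It therefore changes sign exactly once, at a point $x_c<1/r$.

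The maximum of $t-\Lambda(t)$ is $\sigma\ln[(1-\varepsilon)/\varepsilon]$. Integrating $\theta(w)=\varphi(w)/w$ gives

$$\kappa_c\le\sigma\,\ln\frac{1-\varepsilon}{\varepsilon}\,\ln r.$$

As $\varepsilon\to0$, the ratio $\Lambda(t\ln(1/\varepsilon))/\ln(1/\varepsilon)$ tends to $\max\{t-1,0\}$ for each $t>0$. By Eq. (5) and monotonicity, $\theta(w)/\ln(1/\varepsilon)\to1/w$ for $0<w<1$. Dominated convergence in Eq. (17), at any fixed $x\in(0,1/r)$, shows that the bound is asymptotically attained.

## Appendix B: A Group of Fixed Size

Fix $N>r$ and $0<\delta\le1$. Take a memory-one equilibrium, possibly mixed, with $\bar W=1-\eta$. Let $p_j(y)$ be the probability that $j$ intends to contribute after the outcome $y$. Every outcome has probability at least $\varepsilon^N$ in every round. Hence

$$\delta\varepsilon^N\sum_j(1-p_j(y))\le N\eta\qquad\text{for all }y.$$

Let a player with $W_i\ge1-\eta$ switch to permanent defection. He saves at least $(1-r/N)(1-\eta)$. By the last inequality, the reaction of the others costs him at most $r\eta\varepsilon^{-N}$. Equilibrium therefore requires

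$$\eta\ge\frac{(1-r/N)\,\varepsilon^N}{r+1},$$

whatever the discount factor. With unlimited memory, by contrast, $\eta$ can tend to $0$ as $\delta\to1$ [10].
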